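# HEARD BUT NOT COUNTED: THE LIMITS OF COORDINATOR-FREE STATE AVERAGING FOR DISTRIBUTED TRAINING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Training on an unreliable fleet is simplest when workers merge their models with whoever is present, without a quorum or a coordinator. Merged models overlap, however, so some data is counted many times and some hardly at all. One may hope that a few extra buffers, such as momentum or an echo accumulator, restore the linear speedup of synchronous training. We prove that in the worst case they cannot. This holds even for estimating a Gaussian mean from IID data, and even if workers know the full history of every model they read.

We construct participation patterns in which $N$ workers all hear from one another within a short window. Yet every coordinate-wise linear protocol with $k$ buffers of $B$-bit precision gains a speedup of at most $(kB)^{O(1)}2^{O(\sqrt{\log N})}$ per window. When $kB=N^{o(1)}$, linear speedup therefore takes $N^{1-o(1)}$ windows, essentially as long as forwarding raw models one at a time. A scheduler that knows the pattern needs one window and one buffer. For arbitrary protocols with $K$ bits of state per parameter, we show that a cohort of $N$ transient workers can be worth only $\tilde O(N^{4/5}K^{2/5})$ workers.

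## 1 INTRODUCTION

The reason to train on $N$ workers is that averaging their updates divides the variance by $N$. Synchronous data parallelism achieves this by counting each worker exactly once. Methods for unreliable fleets drop that discipline and let the available workers average their model states (Ryabinin et al., 2021; Beton et al., 2025). PACE (Anonymous, 2026) adds a velocity buffer, cancels that buffer's echo, and reports strong results under outages and churn. This raises a basic question: can a bounded amount of state make merging both independent of who shows up and statistically efficient?

It helps to distinguish two events. A worker is *heard* when a chain of exchanges leads from it to the output. It is *counted* when its data reduces the error of the output. With unlimited memory these coincide, because all local models can be stored separately. They also coincide when the exchanges are known in advance, because sums can be routed along a tree. A coordinator-free worker has neither advantage. It must compress several models into a few before learning which of them will also reach the output by other routes.

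We show that the resulting gap is almost as large as possible: $N$ workers can be heard while only $N^{o(1)}$ are counted. For positive weights this is plausible, since popular models drown out the rest. The difficulty is to rule out cancellation. A protocol may use signed weights, keep several buffers, and solve linear systems over the exact coefficients of everything it has read.

**Contributions.** (i) We prove the collapse for every finite-precision, coordinate-wise linear protocol, against one random pattern that does not depend on the protocol's rules (Theorem 1). (ii) We show that the resulting $N^{1-o(1)}$ bound on the number of windows is tight in the exponent (Proposition 2). (iii) We prove a polynomial loss for all bounded-memory protocols, with no linearity assumption, which persists over arbitrarily many cohorts (Theorem 2).

## 2 RELATED WORK

**Decentralized training.** Linear speedup is usually proved under a mixing or participation assumption (Koloskova et al., 2020; Maziane et al., 2026). Tracking coefficients gives convergent averaging on time-varying directed graphs with fixed membership (Liang et al., 2025). Existing lower bounds restrict rounds or bandwidth and leave memory unlimited (Woodworth et al., 2021; Tyurin, 2025), or treat memoryless averaging on a line (Olshevsky & Tsitsiklis, 2011).

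**Double counting.** The closest earlier result is due to Dasaratha & He (2019). They show that Bayesian agents who pass on only their posterior can waste most of the signals in a network. Their loss concerns one update rule on a known network, where routing along a tree would remove it. Ours holds for every rule in the class.

Duplicate-insensitive sketches avoid double counting at a memory cost that grows with the accuracy (Nath et al., 2004; Charron-Bost & Lambein-Monette, 2018). Lower bounds for scalar aggregation (Kuhn & Oshman, 2011; Chen et al., 2014) charge for metadata and demand a prescribed sum. We give metadata away and accept any accurate estimator.

Table 1: Worst-case speedup after hearing from order $N$ workers once.

| Protocol | Speedup |
|---|---|
| Pattern known in advance, one buffer | $\Omega(N)$ |
| Any protocol with $K$ bits per parameter | $\tilde O(N^{4/5}K^{2/5})$ |
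| Any linear protocol with $k$ buffers of precision $B$ | $(kB)^{O(1)}2^{O(\sqrt{\log N})}$ |

**Techniques.** Theorem 1 uses maximum-volume bases (Awerbuch & Kleinberg, 2004), a linear analogue of correlation rounding (Raghavendra & Tan, 2012), column selection (Guruswami & Sinop, 2012), and sample compression (Littlestone & Warmuth, 1986). Theorem 2 combines Fisher-information bounds (Barnes et al., 2020) with the idea of reusing a few messages to answer many questions (Babai et al., 2003; Dinur & Nissim, 2003).

## 3 PROBLEM SETTING

**Data.** Let $\theta\sim\mathcal N(0,I_d)$. Each worker holds a shard of $n_0$ IID samples from $\mathcal N(\theta,n_0I_d)$, for any fixed $n_0$. The shard mean of worker $i$ is thus $\theta+z_i$ with $z_i$ standard Gaussian. Under the squared loss, the *speedup* of an output $\hat\theta$ is
$$d\,/\,\mathbb E\|\hat\theta-\theta\|^2,$$
with the expectation over all randomness. Pooling $n$ shards gives speedup $n+1$.

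**Patterns.** At each tick, a pattern specifies who reads whom. A reader sees the state that the other worker held after the previous tick. *Members* stay throughout, while *visitors* join and leave. Patterns are drawn independently of the data and of the protocol's randomness.

Workers have distinct identifiers and share a random seed. Each knows its *history*: the entire graph of reads in its causal past, labelled by identifiers and ticks. It is not told who reads it. Remark 1 extends the results to two-way exchanges.

**Protocols.** A *$K$-bit protocol* keeps at most $Kd$ bits of state besides its shard, its history and the seed. Its computation is unrestricted.

A *$(k,B)$-linear protocol* keeps $k$ numbers per coordinate. A worker replaces them by linear combinations of its own numbers, those it reads, and its samples, all in that coordinate. The coefficients are arbitrary real functions of the history, the seed and the coordinate. Each stored number receives an independent centered rounding error. The variance of this error does not depend on the data or on $\theta$, and is at least $4^{-B}$ times the variance of the stored number given $\theta$. The output is a linear combination of one member's numbers.

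On our objective, this class contains local SGD with gossip, sparse masks, outer momentum and echo cancellation. It includes the unclipped additive SGD version of PACE. Clipping and AdamW are nonlinear and fall under the $K$-bit class.

Logarithms are base two unless written $\ln$. The symbol $C$ denotes an absolute constant that may change between lines.

## 4 METHOD

### 4.1 Hiding a private state among shared ones

Put $\Lambda=2^B\sqrt k$ and
$$h=\lceil\sqrt{\log N}\rceil+2,\quad m=2^h,\quad b=\lceil C_0(B+\log(kN))\rceil,\quad H=h(b+1),$$
$$g=400k^2b,\qquad r=4bgkm^2,\qquad P=r^{10}.$$
Algorithm 1 builds one window from layers $0,\dots,H$ of visitors. The *stage* of layer $\ell$ is $\ell\bmod(b+1)$.

> **Algorithm 1** One window of the hard pattern.
>
> NEW($\ell$) creates a visitor with a random identifier. It reads at tick $\ell+1$ and leaves after the next tick. It reads:
> - one uniformly random member, if $\ell=0$;
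> - $m$ visitors created by NEW($\ell-1$), if $\ell>0$ has stage $0$ (*merge*);
> - one visitor created by NEW($\ell-1$) and $r-1$ distinct uniformly random visitors of Pool($\ell-1$), otherwise (*mix*).
>
> **for** $\ell=0,\dots,H-1$ of stage less than $b$: form Pool($\ell$) by $P$ independent calls to NEW($\ell$).
>
> Create the *root* by NEW($H$). At the next tick, every member reads the root.

The visitors that $v$ reads are its *children*. Those created for $v$ are *private* and have no other reader. Private edges form a forest, whose trees are topped by the pool visitors and the root. Pool and private children are generated by the same rule, so a mixing visitor cannot tell them apart.

We run $S\le N$ independent windows. The total number $\mathsf N$ of visitors is at most $S(hbP+1)(H+1)m^h$. Since $\log\mathsf N\le C\log(kbN)$, a large absolute constant $C_0$ ensures
$$2^b\ge12\Lambda^5\mathsf N.\tag{1}$$
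Visitor identifiers are uniform in a set of size $100\mathsf N^2$, disjoint from those of the members. On a history with repeated identifiers we set the coefficients to zero. Such patterns are conditioned away at the end.

### 4.2 Why the echo cannot be cancelled

A mixing visitor can favor only a few children, and the private child is rarely among them. Otherwise the private contribution is accompanied by a much larger contribution from the pool. We show that this pool noise stays far from every low-dimensional subspace, so later visitors cannot subtract it. After $b$ mixing steps, the private contribution is far below the rounding error.

A private state escapes this fate with probability at most $m^{-2}$. A merge thus multiplies the number of workers heard by $m$, but the number counted only by a constant.

### 4.3 A pattern for arbitrary protocols

Let $q=\lfloor(N/(K\log N)^2)^{1/5}\rfloor$. A cohort has $N$ sources and $q^2$ relays, all visitors. Each source $i$ independently receives a hidden label $\ell_i\in\{0,\dots,q^2\}$. Label $0$ has weight $q-1$ and every other label has weight $1$. Draw independent uniform signs $s_{ai}$ and $f_a$.

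Relay $a$ reads source $i$ if $\ell_i\in\{0,a\}$ and $s_{ai}=1$. A single member then reads the relays with $f_a=1$.

## 5 ANALYSIS

Two lemmas show that mixing erases a private state, and Proposition 1 counts the survivors. The two lower bounds and the comparison with simple protocols follow. All proofs are in Appendix A.

**Stored numbers as vectors.** For a linear protocol, fix a coordinate and the seed. Let $\mathcal H$ have one orthonormal basis vector for each standardized sample noise and each standardized rounding error. Let $\mathcal D_i$ be the span of those belonging to worker $i$. A stored number corresponds to a vector $w\in\mathcal H$. Given $\theta$, it has variance $\|w\|^2$ and mean $\langle w,y\rangle\theta$, where $y=\sum_iy_i$ and $y_i\in\mathcal D_i$ is the unit vector of the shard mean.

Let $Y_v:\mathbb R^k\to\mathcal H$ have the numbers of visitor $v$ as its columns. We scale each column to unit norm, which readers can undo, and replace zero columns by unused noise. Then
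$$Y_v=\sum_{u\text{ child of }v}Y_uA_{uv}+O_v,\qquad 2^{-B}|c|\le\|O_vc\|\le\|Y_vc\|\le\sqrt k\,|c|,\tag{2}$$
where $O_v$ maps into $\mathcal D_v$. In layer $0$, a member's contribution replaces the sum.

For any linear combination $w$ of stored numbers, let $c_v(w)\in\mathbb R^k$ be the total coefficient with which $Y_v$ enters it. The $\mathcal D_v$-component of $w$ is $O_vc_v(w)$, so
$$\sum_v|c_v(w)|^2\le4^B\|w\|^2.\tag{3}$$

**Gain and exposure.** Set $\Gamma_v=I$ at stage $0$. At a later stage, list the children of $v$ in random order and apply fact (F1) of Appendix A.1 to the matrices $\Gamma_uA_{uv}$. This selects a set $X_v$ of at most $gk$ dominant children. Call $v$ *lucky* if its private child $u$ lies in $X_v$. Set $\Gamma_v=0$ if $v$ is lucky, and $\Gamma_v=\Gamma_uA_{uv}$ otherwise.

In the absence of luck, $\Gamma_v$ is the gain along the private chain back to stage $0$. By (2) and (3), $\|\Gamma_v\|\le\Lambda$.

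For $v$ at stage $j$ and a subspace $W\subseteq\mathcal H$, define
$$\|c\|_{v,W}^2=\operatorname{dist}(Y_vc,W)^2+\tau_j^2|c|^2,\qquad\tau_j=\Lambda^{j-b}.$$
We say that $W$ *$a$-exposes* $v$ if $\|c\|_{v,W}<a|\Gamma_vc|$ for some $c$. Put
$$a_j=2^{j-B-1},\qquad D_j=2(b-j)r^5.$$
A stage-$j$ pool is *rigid* if every subspace of dimension at most $D_j$ $a_j$-exposes at most $P/r^2$ of its visitors. It is *fair* if, given this pool and the lower ones, a new visitor of the next layer is lucky with probability at most $2gk/r$.

**Lemma 1 (One mixing step).** *Condition on all layers up to one of stage $j<b$ whose pool is rigid. Let $v$ belong to the next layer, and let $W$ be a fixed subspace of dimension at most $D_j-r^5$. Then $W$ $(10\sqrt b\,a_j)$-exposes $v$ with probability at most $1/(4r^2)$.*

**Lemma 2 (Pools stay rigid).** *With probability at least $9/10$, all pools in all windows are rigid and fair.*

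A *chain* is a private path from a stage-$0$ visitor, its *entry*, to a stage-$b$ visitor, its *exit*. It is *erased* if none of its visitors is lucky and $\{0\}$ does not $a_b$-expose its exit. A visitor is *dead* if it is the entry of an erased chain or lies in that entry's private subtree. Otherwise it is *live*.

**Proposition 1 (Few survivors).** *On the event of Lemma 2, the number of live visitors has expectation at most $2S(hbP+1)mb\,3^h$, where the count is taken to be zero off that event.*

**Theorem 1 (Collapse of linear protocols).** *Let $N\ge2$, $k,B\ge1$ and $1\le S\le N$, and put $F=(kB)^C2^{C\sqrt{\log N}}$. There is a distribution over patterns with $N$ members and $S$ consecutive windows such that:*

1. *each window lasts at most $C(B+\log(kN))\sqrt{\log N}$ ticks and uses at most $NF$ visitors;*
2. *in each window, every member hears from every member;*
3. *every $(k,B)$-linear protocol has speedup at most $SF$ at every member.*

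**Theorem 2 (Arbitrary protocols).** *Let $N\ge2$ and $K,S\ge1$ be integers. There is a distribution over patterns with one member and $S$ successive cohorts of at most $2N$ visitors, such that the member hears from at least $N/10$ visitors of each cohort and every $K$-bit protocol has speedup at most*
$$C\,S\,N^{4/5}(K\log N)^{2/5}.$$
*This holds even if the member has unlimited memory and tells each cohort everything it knows.*

In particular, linear speedup on every pattern requires $K=\Omega(\sqrt N/\log N)$ bits per parameter.

**Proposition 2 (Simple protocols).** *Consider $T$ ticks, with $4^B\ge T+2$ and the smallest permitted rounding errors.*

1. *If the pattern is known in advance, one buffer gives speedup at least $n/e$ at a member that hears from $n$ workers.*
2. *On the patterns of Theorem 1, two buffers give speedup at least $S/e$ without such knowledge.*

## 6 CONCLUSION

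Frequent connectivity does not make state averaging statistically efficient. For linear protocols with subpolynomial state, no choice of weights, momentum or echo cancellation improves the worst-case exponent over forwarding raw models. A guarantee of linear speedup for such methods must rely on more than connectivity, for example on balanced mixing or a coordinator.

The patterns are adversarial and the constants are large, so the results do not conflict with good performance under mild churn. We have not proved the full collapse for nonlinear protocols. Whether the exponent $4/5$ in Theorem 2 can be replaced by $o(1)$ remains open.

## 7 AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been refereed or machine-checked.

## A PROOFS FOR SECTION 5

Arguments about one window are conditional on all earlier windows.

### A.1 Facts used below

**(F1) Dominant matrices.** Given a list of $k\times k$ matrices $M_1,\dots,M_r$, a fixed rule selects $X$ with $|X|\le gk$ such that
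$$|M_ec|^2\le\frac{2k^2}{g}\sum_{f\in X\setminus Z}|M_fc|^2$$
for every $e\notin X$, every $c$, and every $Z$ with $|Z|\le2$.

*Proof.* Among all rows of these matrices, choose a basis of their span with maximum volume. Let $X_1$ index the at most $k$ matrices that supply it. By Cramer's rule, every row is a combination of the basis with coefficients in $[-1,1]$. Cauchy–Schwarz gives $|M_ec|^2\le k^2\sum_{f\in X_1}|M_fc|^2$ for all $e$.

Remove $X_1$ and repeat, obtaining disjoint sets $X_1,\dots,X_g$ with union $X$. At least $g-2\ge g/2$ of them avoid $Z$. Average their inequalities. □

**(F2) Column selection (Guruswami & Sinop, 2012).** Let $x_1,\dots,x_n$ be vectors, let $1\le D\le D'\le n$, and let $\dim W\le D$. Some $D'$ of the vectors span a subspace $W^*$ with
$$\sum_i\operatorname{dist}(x_i,W^*)^2\le\frac{D'+1}{D'-D+1}\sum_i\operatorname{dist}(x_i,W)^2.$$

**(F3) Chernoff and McDiarmid bounds.** A sum of independent indicators with mean at most $\mu$ reaches $3\mu/2$ with probability at most $e^{-\mu/12}$. Suppose a function of $P$ independent variables changes by at most $\beta$ when one variable changes. Then it exceeds its mean by $t$ with probability at most $\exp(-2t^2/(P\beta^2))$.

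**(F4) Short messages.** If $z$ is a standard Gaussian vector and $\Pi$ takes at most $2^n$ values, then $\mathbb E\|\mathbb E[z\mid\Pi]\|^2\le2n\ln2$.

*Proof.* Let an event have probability $p$, and let $\mu$ be the mean of $z$ given that event. Jensen's inequality gives $pe^{\|\mu\|^2}\le\mathbb Ee^{\langle\mu,z\rangle}=e^{\|\mu\|^2/2}$, so $\|\mu\|^2\le2\ln(1/p)$. Average over the values of $\Pi$. □

**(F5) Sums of random matrices (Tropp, 2016).** Independent positive semidefinite $n\times n$ matrices $T_i$ satisfy
$$\mathbb E\Big\|\sum_iT_i\Big\|\le2\Big\|\sum_i\mathbb ET_i\Big\|+C\log(2n)\,\mathbb E\max_i\|T_i\|.$$

**(F6) Van Trees inequality (Gill & Levit, 1995).** Let $\theta\sim\mathcal N(0,I_d)$. Suppose an observation is computed from Gaussian samples of mean $\theta$ and independent randomness, and its Fisher information has trace at most $J$ for every $\theta$. Then every estimator based on it has $\mathbb E\|\hat\theta-\theta\|^2\ge d^2/(J+d)$.

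### A.2 Proof of Lemma 1 (one mixing step)

*Proof.* We first enlarge $W$ so that random children become nearly orthogonal modulo the enlarged subspace.

Start with $W'$ equal to the projection of $W$ onto $\mathcal D_v^\perp$. For $u$ in the children's layer, write
$$B_u=\Pi_{W'^\perp}Y_u,\qquad G_u=B_u^\top B_u+\tau_j^2I,\qquad U_u=B_uG_u^{-1/2}.$$
Let $\lambda=1/(64kr^4)$. Suppose some unit vector $x\perp W'$ has $|U_u^\top x|^2>\lambda$ on average over the pool. Add $x$ to $W'$. This subtracts $B_u^\top xx^\top B_u$ from $G_u$ and multiplies $\det G_u$ by $1-|U_u^\top x|^2$. The pool average of $\ln\det G_u$ therefore falls by more than $\lambda$.

The eigenvalues of $G_u$ always lie in $[\Lambda^{-2b},\Lambda^2]$. By (1), the range of $\ln\det G_u$ has length at most $2kb^2$. The process thus stops after at most $2kb^2/\lambda\le r^5$ steps. At that point
$$\dim W'\le D_j,\qquad\frac1P\sum_{u\in\text{pool}}U_uU_u^\top\preceq\lambda I.$$
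The subspace $W'$ does not depend on which pool children $v$ draws.

Now draw them, and put $\omega^2=\sum_{u\ne u'}\|U_u^\top U_{u'}\|_F^2$, summed over children of $v$. Each pair contains a pool child whose law, given the other child, is at most twice the uniform law on the pool. Since $\|U_u\|_F^2\le k$, we have $\mathbb E\omega^2\le2r^2k\lambda$. Hence
$$\Pr[\omega>1/2]\le1/(8r^2).$$
Let $Z$ be the set of pool children that $W'$ $a_j$-exposes. By rigidity,
$$\Pr[|Z|\ge3]\le\binom r3r^{-6}\le1/(8r^2).$$
Assume that neither event occurs.

Fix $c$, and put $c_u=A_{uv}c$ and $p_u=G_u^{1/2}c_u$, so that $|p_u|=\|c_u\|_{u,W'}$. By (2) and (3), $\sum_u|c_u|^2\le\Lambda^2|c|^2$. Projecting onto $\mathcal D_v^\perp$ removes $O_vc$ and cannot increase distances. Since $\tau_{j+1}=\Lambda\tau_j$,
$$\begin{aligned}\|c\|_{v,W}^2&\ge\Big\|\sum_uB_uc_u\Big\|^2+\tau_j^2\sum_u|c_u|^2\\&=\sum_u|p_u|^2+\sum_{u\ne u'}p_u^\top U_u^\top U_{u'}p_{u'}\ \ge\ \frac12\sum_u|p_u|^2.\end{aligned}$$

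If $v$ is lucky, then $\Gamma_v=0$ and $v$ is not exposed. Otherwise $X_v$ contains only pool children, and (F1) gives
$$|\Gamma_vc|^2\le\frac1{200b}\sum_{u\in X_v\setminus Z}|\Gamma_uc_u|^2\le\frac{\sum_u|p_u|^2}{200b\,a_j^2}\le\frac{\|c\|_{v,W}^2}{100b\,a_j^2}.$$
This holds for every $c$, which proves the lemma. □

### A.3 Proof of Lemma 2 (pools stay rigid)

*Proof.* **Fairness.** Given the lower pools, and averaging over the current one, the $r$ children of a new mixing visitor are IID. Its history does not indicate which child is private. The position of that child in the random list is therefore uniform and independent of the listed matrices. So the visitor is lucky with probability at most $gk/r$.

Replacing one pool visitor, together with its private tree, changes the conditional probability of luck by at most $r/P$. By (F3), the pool is unfair with probability at most $e^{-r^6}$.

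**Rigidity at stage $0$.** Suppose $W$ $a_0$-exposes $v$ through a vector $c_v$. By (2),
$$\operatorname{dist}(Y_vc_v,W)<\|O_vc_v\|/2.$$
Project onto the direct sum of the spaces $\mathcal D_u$ over the pool. The image of $Y_vc_v$ is $O_vc_v$, and these images are mutually orthogonal. Each has at least $3/4$ of its squared norm in the projection of $W$. There are therefore at most $\frac43D_0\le P/r^2$ of them.

**From stage $j$ to stage $j+1<b$.** Condition on all layers up to a rigid stage-$j$ pool. Suppose a subspace $W$ of dimension at most $D_{j+1}$ $a_{j+1}$-exposes more than $P/r^2=r^8$ visitors of the next pool. We replace $W$ by a subspace with a short description.

Let $\mathcal C$ be a net of the unit sphere of $\mathbb R^k$ with mesh $\eta=(2\Lambda)^{-b-2}$. It can be chosen with $|\mathcal C|\le(3/\eta)^k\le e^r$. At a unit vector witnessing exposure, both $\|c\|_{v,W}$ and $a_{j+1}|\Gamma_vc|$ are at least $\Lambda^{-b}$. Both are $2^b\Lambda$-Lipschitz in $c$, so moving to the net changes each by at most a quarter of its value. Every exposed visitor thus has $c_v\in\mathcal C$ with
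$$\|c_v\|_{v,W}<2a_{j+1}|\Gamma_vc_v|=4a_j|\Gamma_vc_v|.$$

The vectors $x_v=Y_vc_v/(4a_j|\Gamma_vc_v|)$ lie within distance $1$ of $W$. Apply (F2) with
$$D=D_{j+1},\qquad D'=D+r^5=D_j-r^5.$$
The factor in (F2) is at most $2b$. Hence $D'$ of the vectors span a subspace $W^*$ such that at least half of them have $\operatorname{dist}(x_v,W^*)^2\le4b$. For those visitors,
$$\|c_v\|_{v,W^*}^2<16(4b+1)a_j^2|\Gamma_vc_v|^2\le100b\,a_j^2|\Gamma_vc_v|^2.$$
So $W^*$ $(10\sqrt b\,a_j)$-exposes more than $r^8/2$ visitors.

The subspace $W^*$ is specified by a list of $D'\le r^6$ pairs, each consisting of a visitor and a net point. There are at most $(P|\mathcal C|)^{D'}\le e^{2r^7}$ lists.

Fix a list and condition on the random choices of its visitors, which fixes $W^*$. The other visitors make independent choices. By Lemma 1, the expected number of them that are exposed is at most $r^8/4$. Failure of rigidity requires at least $r^8/2-r^6\ge3r^8/8$ of them to be exposed. By (F3) and a union bound over lists, rigidity fails with probability at most $e^{2r^7-r^8/48}\le e^{-r}$.

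There are $Shb$ pools, and $S\le N\le2^b$. The total failure probability is at most $2Shb\,e^{-r}\le1/10$. □

### A.4 Proof of Proposition 1 (few survivors)

*Proof.* Let $J(v)$ count the visitors in the private tree of $v$ that are not cut off by an erased chain within that tree. Condition on the pools below the layer of $v$, and assume they are rigid and fair.

A new chain contains a lucky visitor with probability at most $2bgk/r=1/(2m^2)$. By Lemma 1 with $W=\{0\}$, its exit is $a_b$-exposed with probability at most $1/(4r^2)$. It is therefore erased with probability at least $1-m^{-2}$.

For a merging visitor,
$$J(v)=1+mb+\sum_{i=1}^m\xi_i.$$
Here $\xi_i=0$ if the $i$th chain is erased, and otherwise $\xi_i$ is the value of $J$ at its entry. The $\xi_i$ are IID given the pools.

Let $n_i$ be the number of nonzero terms other than the $i$th. By Hölder's inequality,
$$\Big(\sum_i\xi_i\Big)^h\le\sum_i(1+n_i)^h\xi_i^h\le\sum_im^{n_i}\xi_i^h.$$
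The variable $n_i$ is independent of $\xi_i$, and $\mathbb Em^{n_i}\le(1+1/m)^m\le e$. In $L^h$ norm, using $h\ge3$,
$$\Big\|\sum_i\xi_i\Big\|_h\le(em)^{1/h}\|\xi_1\|_h\le3\|\xi_1\|_h.$$

Thus the $L^h$ norms $J_s$ after $s$ merges satisfy $J_0=1$ and $J_{s+1}\le2mb+3J_s$. It follows that $J_s+mb\le2mb\,3^s$. A pool visitor adds at most $b$ visitors above the last stage-$0$ layer. Each of the $S(hbP+1)$ trees therefore contributes at most $2mb\,3^h$ in expectation on the stated event. □

### A.5 Proof of Theorem 1 (collapse of linear protocols)

*Proof.* Item 1 follows from the parameters, since $m^h=2^{h^2}\le N2^{C\sqrt{\log N}}$.

The root's private tree contains $m^h\ge16N\ln N$ layer-$0$ visitors. It misses a given member with probability at most $N^{-16}$. With probability at least $9/10$, every window therefore covers every member and all identifiers are distinct. The distribution in the theorem is Algorithm 1 conditioned on this event, which gives item 2. We work with the unconditioned distribution until the last step.

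**Setup.** Let $i_0$ be the member that outputs. Call a member *live* if it is $i_0$ or is read by a live visitor, and *dead* otherwise. Let $\mathcal V_s$ be the span of the roots' numbers in the first $s$ windows, with $\mathcal V_0=\{0\}$. After $s$ windows, everything that member $i$ can compute lies in $\mathcal V_s+\mathcal D_i$.

We claim that every $w\in\mathcal V_s+\mathcal D_{i_0}$ satisfies
$$\sum_{\text{dead workers }i}\|\Pi_{\mathcal D_i}w\|\le\tfrac12\|w\|.\tag{4}$$

**Dead visitors.** The exit of an erased chain satisfies
$$\|\Gamma_{\rm exit}\|\le\sqrt{k+1}/a_b\le2\Lambda^22^{-b}.$$
Each private visitor has one reader, so $c_{\rm entry}(w)=\Gamma_{\rm exit}\,c_{\rm exit}(w)$. A visitor $v$ in the entry's private subtree affects $w$ only through the entry. By (2) and (3), $|c_v(w)|\le\Lambda|c_{\rm entry}(w)|$. Applying (3) to the exit as well gives
$$|c_v(w)|\le2\Lambda^42^{-b}\|w\|\quad\text{for every dead visitor }v.\tag{5}$$
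The $\mathcal D_v$-component of $w$ has norm at most $\sqrt k\,|c_v(w)|$.

**Dead members.** We prove (4) by induction on $s$. The case $s=0$ is immediate.

Let $v$ read a dead member $i$ in one of the first $s$ windows. Write $Y_v=O_v+E_v+R_v$, where $E_v$ maps into $\mathcal D_i$ and $R_v$ maps into $\mathcal V_{s-1}$. The induction hypothesis gives
$$|\langle E_vc,R_vc\rangle|\le\tfrac12\|E_vc\|\,\|R_vc\|.$$
Since $O_vc$ is orthogonal to both terms, $\|Y_vc\|^2\ge\frac34\|E_vc\|^2$. Hence $\|E_v\|\le2\sqrt k$.

The $\mathcal D_i$-component of $w$ is $\sum_{v\text{ reads }i}E_vc_v(w)$, and all these visitors are dead. Each visitor reads at most one member. By (5) and (1), the left side of (4) is at most
$$3\sqrt k\,\mathsf N\cdot2\Lambda^42^{-b}\|w\|\le\tfrac12\|w\|.$$
This proves (4).

**The error.** Let $L\ge1$ be the number of live workers, and let $w$ represent the output. By (4) and Cauchy–Schwarz,
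$$|\langle w,y\rangle|\le(\sqrt L+\tfrac12)\|w\|.$$
The mean squared error in this coordinate is therefore
$$(1-\langle w,y\rangle)^2+\|w\|^2\ge\frac1{1+(\sqrt L+1/2)^2}\ge\frac1{4L}.$$

The count $L$ is at most one plus twice the number of live visitors. By Lemma 2, Proposition 1 and Markov's inequality,
$$L\le CShb^2Pm\,3^h\le S(kB)^C2^{C\sqrt{\log N}}$$
with probability at least $8/10$. After conditioning on coverage and distinct identifiers, this probability is still at least $7/10$. The bound holds for every coordinate and every seed. Averaging over them proves item 3. □

### A.6 Proof of Theorem 2 (arbitrary protocols)

*Proof.* If $q<5$, the claimed bound is at least $CSN/5$, and it suffices to let the member read $N$ visitors per cohort. Assume $q\ge5$ and use the pattern of Section 4.3. We allow relays to read the sources' entire shards.

Fix $\theta$, the seed, the member's earlier observations, and the deviations of all samples from their shard means. Let $M_a$ be the state of relay $a$. Let $\mathcal G$ be generated by all labels and signs and by the states $M_a$ with $f_a=1$. Let $\mathcal G^+$ also include the other relay states. The conditional Fisher information of the cohort's report has trace
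$$J=\mathbb E\Big\|\mathbb E\Big[\sum_iz_i\,\Big|\,\mathcal G\Big]\Big\|^2,$$
where the sum runs over the cohort.

**Reduction to one relay.** Let $Z_0$ be the sum of the $z_i$ over the relays and the sources with label $0$. Then $\mathbb E\|Z_0\|^2\le(N/q+q^2)d\le2Nd/q$. For $a\ge1$, put
$$Z_a=\sum_{i:\ell_i=a}s_{ai}z_i.$$
A source with label $a$ has $\mathbb E[z_i\mid\mathcal G]=0$ unless $s_{ai}=f_a=1$. Thus $\sum_iz_i$ and $Z_0+\sum_af_aZ_a$ have the same conditional expectation given $\mathcal G$.

Enlarging $\mathcal G$ to $\mathcal G^+$ can only increase the second moment of a conditional expectation. The signs $f_a$ are independent of the vectors $\mathbb E[Z_a\mid\mathcal G^+]$, so the cross terms vanish and
$$J\le\frac{4Nd}q+2\sum_{a=1}^{q^2}\mathbb E\|\mathbb E[Z_a\mid\mathcal G^+]\|^2.\tag{6}$$

**One relay.** Fix $a$ and let $U=\{i:\ell_i\in\{0,a\}\}$, so that $\mathbb E|U|\le N/q$. Condition further on $U$, on all data, labels and signs outside $U$, and on the other relays' signs.

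The indicators $\chi_i=\mathbf 1\{\ell_i=a\}$, for $i\in U$, are IID Bernoulli$(1/q)$. They are independent of the signs $s_i=s_{ai}$. The state $M_a$ is a function of $(z_U,s)$, and the other relay states are functions of $(z_U,\chi)$. Write
$$Z_a=\sum_{i\in U}s_i(\chi_i-1/q)z_i+\frac1q\sum_{i\in U}s_iz_i.\tag{7}$$
The second term has second moment $|U|d/q^2$.

For the first term, take $L=Kq^3$ independent copies $s^\alpha$ of $s$ and $R=Kq$ independent copies $\chi^\beta$ of $\chi$, keeping the same data. Let $\Pi$ collect the state of relay $a$ for every $\alpha$ and the other relay states for every $\beta$. It has at most $(L+Rq^2)Kd=2LKd$ bits.

Given the copies, let $\mu=\mathbb E[z_U\mid\Pi]$, viewed as a $|U|\times d$ matrix. By (F4), $\mathbb E\|\mu\|_F^2\le3LKd$ for every value of the copies. Let $V$ be the $LR\times|U|$ matrix with entries $s_i^\alpha(\chi_i^\beta-1/q)$.

Each pair $(\alpha,\beta)$ reproduces the law of the real experiment, and $\Pi$ contains that pair's messages. Averaging over pairs, the conditional expectation of the first term of (7) has second moment at most
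$$\frac{\mathbb E\|V\mu\|_F^2}{LR}\le\frac{3d}q\,\mathbb E\|V\|^2.$$

The columns of $V$ are independent, each with second-moment matrix at most $I/q$. Column $i$ has squared norm at most $L(\sum_\beta\chi_i^\beta+R/q^2)$. The exponential moment of a binomial variable gives
$$\mathbb E\max_i\sum_\beta\chi_i^\beta\le(e-1)K+\ln N.$$
Since $LR\le N$, (F5) yields
$$\mathbb E\|V\|^2\le2|U|/q+CLK\log^2N.$$
Each summand in (6) is therefore at most $Cd(N/q^3+K^2q^2\log^2N)$. Consequently,
$$J\le Cd\big(N/q+K^2q^4\log^2N\big)\le Cd\,N^{4/5}(K\log N)^{2/5}.$$

**All cohorts.** The member hears from at least $(1-1/q)N/4\ge N/5$ sources in expectation. Since there are only $N$ sources, it hears from at least $N/10$ with probability at least $1/9$. Condition each cohort's pattern on this event. The information $J$ is an average of nonnegative terms over patterns, so it grows by a factor of at most $9$.

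The bound holds for every $\theta$ and every past. By the chain rule for Fisher information, the member's shard and all $S$ reports have total trace at most $d+CSd\,N^{4/5}(K\log N)^{2/5}$. Fact (F6) completes the proof. □

### A.7 Proof of Proposition 2 (simple protocols)

*Proof.* For item 1, consider the graph of worker–tick pairs, with edges for reads and for keeping one's own state. From each pair that has a path to the output, select one outgoing edge on such a path. The selected edges form a tree.

Each heard worker injects its shard mean once, and the tree adds these values. Each level inflates the variance by $(1-4^{-B})^{-1}$. The final sum therefore has variance at most $n(1-4^{-B})^{-T-1}\le en$. Divide it by $n$.

For item 2, in window $s$ all workers use the first buffer to forward the shard mean of member $s$. Their histories tell them who holds it. Each member adds it once to the second buffer. The same variance bound applies to the resulting sum of $S$ shard means. □

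**Remark 1 (two-way exchanges).** If data-free couriers are allowed, both speedup bounds also hold when workers communicate only in disjoint groups in which everyone reads everyone. Split each tick in two. First, every present worker meets a group of new couriers, one for each possible reader identifier. Then each reader meets the courier bearing its identifier from each worker it was to read, and all couriers leave. A worker never learns directly which of its couriers were used, so a one-way reader can simulate them exactly. In the linear case, their rounding errors join the reader's own noise, which preserves (2).

**Remark 2 (scope).** Theorem 1 treats rounding as independent noise on every stored number, copies included. It does not cover exact real arithmetic or nonlinear encodings, nor linear maps that mix coordinates. Theorem 2 covers every bounded-memory encoding, but it concerns data that leaves with the visitors. It does not bound the number of windows that a nonlinear protocol needs when the data holders stay.
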